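# The Price of Unbiased Drift in Time-Varying Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauduit, Berthier and Simonetto (2025) model a time-varying objective as a random path with centered increments in an RKHS ball, and ask how many additional queries are needed to track its maximum. We study this question for unbiased drift, where the path is a martingale in either direction of time. For $T$ rounds, $N\le T^2-T$ additional queries and a Matérn kernel of smoothness $\nu$ in dimension $d$, we prove the regret lower bound
$$\Omega\big(T\,(T+N)^{-1/p}\big),\qquad p=\max\Big\{2+\frac d\nu,\ 2+\frac{4d}{2\nu+d},\ 3\Big\}.$$
The middle term comes from a construction that replaces each peak of the objective by a random function that has the same mean and is almost always non-positive. The bound is tight up to logarithms for the squared exponential kernel ($p=3$), for all $\nu\le d/2$, and for all $\nu$ when $d=1$. In the remaining cases, the upper and lower exponents differ by at most $1/30$. Thus unbiased drift never requires additional queries for no-regret, and it preserves the static regret exponent exactly when $\nu\le d/2$. For increments that are only uncorrelated, we determine the exponent for all $\nu$ and $d$.

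## 1 Introduction

Objectives that are optimized from noisy evaluations often change during the optimization, and the change often has no preferred direction. A forecast is revised as news arrives, or an empirical risk is updated as the dataset grows. Old observations then become less accurate, but they acquire no systematic bias.

Mauduit, Berthier and Simonetto (2025), henceforth MBS, formalize this idea as *uncertainty injection*. Their objective stays in a ball of a Reproducing Kernel Hilbert Space (RKHS), and its increments over a lag $\tau$ are centered and sub-Gaussian with variance proxy $\sigma^2\tau^\alpha$. The learner may make additional queries. For the squared exponential (SE) kernel and any $0<\tilde\alpha<1/3$, they state a regret bound $\tilde O(T^{(1+3\tilde\alpha)/2})$ with $o(T)$ such queries. They leave open the exact trade-off between regret and queries, and its extension to other kernels.

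Their analysis also assumes that the errors attached to past observations are independent. Taken literally, this prevents the objective from moving (Remark 4). In this work, we replace independence by its two standard relaxations, conditional unbiasedness and zero correlation, and study which guarantees remain possible. Three regimes appear for unbiased drift. They are governed by the spatial smoothness, and $\alpha$ plays no role.

### 1.1 Related work

For static objectives, Scarlett et al. (2017) proved lower bounds of order $T^{(\nu+d)/(2\nu+d)}$ for Matérn kernels and $\sqrt T$ for the SE kernel. Both are attained up to logarithms (Valko et al., 2013; Vakili et al., 2021).

Frequentist analyses of drift usually bound the total variation of the objective by a budget $V$ (Besbes et al., 2014; Hong et al., 2023). For sup-norm budgets, the optimal rates are $V^{1/3}T^{2/3}$ for the SE kernel and $V^{\nu/(3\nu+d)}T^{(2\nu+d)/(3\nu+d)}$ for Matérn kernels (Iwazaki and Takeno, 2025). Cai and Scarlett (2025) also give lower bounds for RKHS-norm budgets. A bounded martingale can have $V\asymp\sqrt T$, for which the SE rate is $T^{5/6}$. Conversely, the hard instances in these works erase old peaks deterministically, which a martingale cannot do.

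Random drift has been studied for reflected walks (Slivkins and Upfal, 2008) and stationary Gaussian priors (Bogunovic et al., 2016; Bardou and Thiran, 2025; Mandl and Kekkonen, 2026). These processes are not martingales. The exponent $3/4$ that we find for uncorrelated increments also occurs for finitely many arms with Hölder-$\frac12$ drift (see Suk, 2024). We know of no earlier minimax analysis of kernel bandits under bounded martingale drift.

Our proofs borrow several tools. The lower bounds use the staged testing argument of Besbes et al. (2014) and bump functions as in Cai and Scarlett (2025). The upper bounds build on the information ratio of Russo and Van Roy (2016), its non-stationary version by Min and Russo (2023), and its combination with minimax duality and convexity by Bubeck et al. (2015). Gouverneur et al. (2024) chain information ratios over quantized actions, whereas we chain over descriptions of the objective. Errors proportional to the optimality gap were considered by Liu et al. (2023). Section 3.4 uses the convex hull tree of Overmars and van Leeuwen (1981).

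### 1.2 Contributions

1. **Fundamental limits:** We lower bound the regret as a function of the query budget (Theorem 12). For $d/2<\nu<3d/2$, the regret exponent exceeds both the static exponent and $2/3$.
2. **Matching guarantees:** We show that these bounds are tight, except for a gap under martingale drift when $d\ge2$ and $d/2<\nu<\infty$ (Theorem 5).
3. **Query complexity:** For the SE kernel and martingale drift, the optimal regret is $\tilde\Theta(T^{2/3})$, both without additional queries and with polylogarithmically many per round. Reaching $\sqrt T$ takes $\tilde\Theta(T^{3/2})$ queries.

*Table 1. Exponent of $T$ in the minimax regret when $N=\tilde O(T)$.*

| Regime | Martingale, lower bound | Martingale, upper bound | Uncorrelated (tight) |
|---|---|---|---|
| $\nu\le d/2$ | $\frac{\nu+d}{2\nu+d}$ | matches | $\frac{\nu+d}{2\nu+d}$ |
| $d/2<\nu<3d/2$ | $\frac{2\nu+5d}{4\nu+6d}$ | matches if $d=1$, else $\frac{4\nu+d}{6\nu+d}$ | $3/4$ |
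| $3d/2\le\nu<\infty$ | $2/3$ | matches if $d=1$, else $\frac{4\nu+d}{6\nu+d}$ | $3/4$ |
| SE | $2/3$ | matches | $3/4$ |

## 2 Problem setting

### 2.1 Regularity assumptions on the objective

Let $\mathcal D=[0,1]^d$. In round $t\le T$, the learner plays one action $x_t\in\mathcal D$ and may make additional queries, up to a total of $N$ over all rounds. Every evaluation at a point $x$ returns $f_t(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The regret is
$$R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_{\mathcal D}f_t-f_t(x_t).$$
Queries may be made adaptively, at any point, before or after the action. Our lower bounds therefore also cover the more restricted queries of MBS. The sequence $(f_t)$ is independent of the noise and of the learner's randomness.

**Spatial regularity.** The kernel $k$ is Matérn with smoothness $\nu$, or SE, in which case we write $\nu=\infty$. We denote the RKHS norm by $\|\cdot\|$. In the Matérn case, the RKHS consists of the restrictions to $\mathcal D$ of the Sobolev space $H^s(\mathbb R^d)$, with equivalent norm, where $s=\nu+d/2$.

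**Assumption 1.** We have $k(x,x)=1$, and $\|f_t\|\le1$ almost surely for all $t$.

In particular $|f_t|\le1$. Constants $c,C$ may depend on $d$, $k$ and $\sigma$.

**Temporal regularity.**

**Assumption 2.** The law of $(f_t)$ belongs to one of the following classes.

- $\mathsf F$ (forward martingales): $\mathbb E[f_{t+1}\mid f_1,\dots,f_t]=f_t$.
- $\mathsf B$ (backward martingales): $\mathbb E[f_t\mid f_{t+1},\dots,f_T]=f_{t+1}$.
- $\mathsf U$ (uncorrelated drift): the increments $\xi_t=f_{t+1}-f_t$ are centered, and $\mathbb E[\xi_t(x)\xi_{t'}(x')]=0$ for all $t\ne t'$ and $x,x'$.

The class $\mathsf U$ contains the other two.

**Example 3.** A centered random walk with bounded steps, stopped before it can leave the ball, belongs to $\mathsf F$. This is the bounded form of the Brownian-like example of MBS. The class $\mathsf B$ expresses their principle that a past value is an unbiased noisy version of the present one. It contains the running averages of exchangeable functions.

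**Remark 4 (Independence freezes the objective).** MBS require the centered variables $f_u(x)-f_t(x)$, $u<t$, to be independent for each $t$. Let $v_{u,t}=\mathbb E(f_u(x)-f_t(x))^2$. Then $v_{u,u'}=v_{u,t}+v_{u',t}$ whenever $u<u'<t$. For $t\ge3$ this gives
$$v_{1,2}=v_{1,t}+v_{2,t}=v_{1,t+1}+v_{2,t+1}+2v_{t,t+1}=v_{1,2}+2v_{t,t+1},$$
so $f_{t+1}=f_t$ almost surely.

Their sub-Gaussian condition can be kept at no cost. Our upper bounds do not use it. Our hard instances satisfy $\|f_t\|\le b:=\min\{1,\sigma/2\}$, so by Hoeffding's lemma they meet it for every $\alpha\ge0$.

### 2.2 Minimax regret

For a class $\mathsf X$, let $\mathcal R_{\mathsf X}(T,N)$ be the infimum over algorithms of the supremum of $\mathbb E R_T$ over laws in $\mathsf X$ that satisfy Assumption 1. We set
$$n=T+N,\qquad p_M=\max\Big\{2+\frac d\nu,\ 2+\frac{4d}{2\nu+d},\ 3\Big\},\qquad p_U=\max\Big\{2+\frac d\nu,\ 4\Big\}.$$

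## 3 Upper bounds by multi-scale tracking

In this section, $\lesssim$ hides constants and powers of $\log n$.

**Theorem 5 (Regret upper bounds).** *We have $\mathcal R_{\mathsf X}(T,N)\lesssim Tn^{-1/p}$ in the following cases:*

1. *$\mathsf X=\mathsf U$ and $p=p_U$;*
2. *$\mathsf X\in\{\mathsf F,\mathsf B\}$ and $p=p_M$, provided that $\nu\le d/2$, or $\nu=\infty$, or $d=1$;*
3. *$\mathsf X\in\{\mathsf F,\mathsf B\}$, $\nu>d/2$ and $p=3+d/(2\nu)$.*

The idea is that fine spatial details are expensive to learn but change rarely, while coarse features change often but are cheap to learn. The proof uses duality, and we make no claim of computational efficiency.

### 3.1 Reductions

**No additional queries.** Repeating each $f_t$ exactly $r=\lfloor n/T\rfloor$ times preserves each class. Run a bandit algorithm on these $rT$ steps, and in each round designate a uniformly random one of the $r$ steps as the action. This divides the expected regret by $r$. It therefore suffices to prove a bound $T^{1-1/p}$ for $N=0$.

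**Known law.** The RKHS ball is compact in the sup norm. Each class is defined by the vanishing of expectations of continuous functions, so it is a weakly compact convex set of laws. The risk of an algorithm is continuous in $(f_t)$, because the noise is Gaussian. It is thus continuous and affine in the law. It is also affine under mixing of algorithms. By the minimax theorem of Fan (1953), the infimum and supremum can be exchanged, so we may assume that the learner knows the law.

**Finite domain.** Let $J=\lceil\log_2T/\min\{\nu,1/2\}\rceil$, and let $G$ be the set of centers of the dyadic cubes of side $2^{-J}$. Functions in the ball are uniformly $\min\{\nu,1/2\}$-Hölder, so restricting to $G$ costs $O(1)$ regret. A *cell of level $j$* is the intersection of $G$ with a dyadic cube of side $2^{-j}$. We write $\Delta_t=\max_Gf_t-f_t$.

### 3.2 Algorithm overview and regret

Fix $\varepsilon\in[1/T,1]$ and $\theta=1/(12(J+1))$. Let $q=C\log^CT$, with $C$ large enough for the constructions below. We write $\operatorname{Ent}$ for Shannon entropy.

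**Definition 6.** A *description at level $j$* is a discrete function $D_j$ of $(f_t)_{t\le T}$ that determines functions $\hat f_1,\dots,\hat f_T$ with the following property. For every nonempty subset $A$ of a level-$j$ cell, there are deterministic nodes $A^\circ\subset A$ with $|A^\circ|\le q$, coefficients $w_z(x)\in[-1,1]$, and weights $\theta_z\ge0$ of sum at most $\theta$, such that $g=f_t-\hat f_t$ satisfies
$$\Big|g(x)-\sum_{z\in A^\circ}w_z(x)g(z)\Big|\le q\varepsilon+\theta\Delta_t(x)+\sum_{z\in A^\circ}\theta_z\Delta_t(z)\tag{1}$$
almost surely, for all $t$ and $x\in A$.

A *comparator* is a $G$-valued sequence $(a_t)$, determined by $(f_t)_{t\le T}$, with $\sum_t\mathbb E\Delta_t(a_t)\le4\varepsilon T$.

Neither object needs to be causal, so any construction for $\mathsf F$ applies to $\mathsf B$ by reversing time. Cells of level $J$ are singletons, and we take $D_J$ constant.

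Suppose that we have descriptions at levels $j_0,\dots,J$ and a comparator, which we denote by $D_{j_0-1}$. Let $Z_j=(D_j,\dots,D_J)$. In round $t$, with all probabilities conditional on the history, set
$$m_j=\mathbb E[f_t\mid Z_j],\qquad\Gamma_j=\mathbb E[\Delta_t\mid Z_j].$$
The function $\Gamma_J$ is the posterior mean gap. Split each level-$j$ cell into *groups* according to the value of $\lfloor\log_2(\varepsilon+\Gamma_J(x))\rfloor$. There are $\lesssim2^{jd}$ groups at level $j$. Any two points $x,z$ of one group satisfy $\Gamma_J(z)\le2\Gamma_J(x)+\varepsilon$.

> **Algorithm 1 (round $t$).**
> 1. Draw $j$ uniformly from $\{j_0,\dots,J\}$.
> 2. Draw a group $A$ of level $j$ with probability $P_A=\mathbb P(a_t\in A)$.
> 3. Play a point attaining $\sigma_A^2=\max_{z\in A}\operatorname{Var}m_{j-1}(z)$.

**Proposition 7.** *Algorithm 1 satisfies*
$$\mathbb ER_T\lesssim\varepsilon T+\max_{j_0-1\le j\le J}\sqrt{T\,2^{jd}\operatorname{Ent}(D_j)}.$$

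*Proof.* Fix $t$ and condition on the history. Write $a=a_t$, $\rho_j=\mathbb E\Gamma_j(a)$ and $\rho^*=\max_j\rho_j$. The expected gap of the point played is at most $2\rho_J+\varepsilon$. Also $\rho_{j_0-1}=\mathbb E\Delta_t(a)$, because $Z_{j_0-1}$ determines $a$.

Fix $j\ge j_0$. Let $h=m_{j-1}-m_j$, so that $\rho_j-\rho_{j-1}=\mathbb Eh(a)$. Let $\iota_j=\sum_A\sqrt{P_A}\,\sigma_A$, where the sum is over the groups of level $j$. For $z\in A$ and $i\ge j-1$, both $h(z)$ and $m_i(z)-m_J(z)$ have second moment at most $\sigma_A^2$. Hence
$$\mathbb E\big[1_{a\in A}|h(z)|\big]\le\sqrt{P_A}\,\sigma_A,\qquad\mathbb E\big[1_{a\in A}|m_i(z)-m_J(z)|\big]\le\sqrt{P_A}\,\sigma_A.\tag{2}$$
For any choice of points $z_A\in A$, it follows that
$$\begin{aligned}\sum_A\mathbb E[1_{a\in A}\Gamma_i(z_A)]&=\mathbb E\max_Gf_t-\sum_A\mathbb E[1_{a\in A}m_i(z_A)]\\&\le\sum_AP_A\Gamma_J(z_A)+\iota_j\le2\rho_J+\varepsilon+\iota_j.\end{aligned}\tag{3}$$

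The level-$j$ function $\hat f_t$ is determined by $Z_j$, so $h=\mathbb E[g\mid Z_{j-1}]-\mathbb E[g\mid Z_j]$. By (1), for $x\in A$,
$$|h(x)|\le\sum_{z\in A^\circ}|h(z)|+2q\varepsilon+\sum_{i\in\{j-1,j\}}\Big(\theta\Gamma_i(x)+\sum_{z\in A^\circ}\theta_z\Gamma_i(z)\Big).$$
Evaluate this at $x=a$ and apply (2) and (3):
$$\begin{aligned}\rho_j-\rho_{j-1}&\le q\iota_j+2q\varepsilon+\theta(\rho_{j-1}+\rho_j)+2\theta(2\rho_J+\varepsilon+\iota_j)\\&\le3q(\iota_j+\varepsilon)+6\theta\rho^*.\end{aligned}$$
There are at most $J+1$ levels, and $6\theta(J+1)=1/2$. Summing gives
$$\rho^*\le2\,\mathbb E\Delta_t(a)+6q\sum_j(\iota_j+\varepsilon).\tag{4}$$

Let $I_{t,j}$ be the posterior mutual information between $Z_{j-1}$ and the pair $(x_t,y_t)$, where $y_t$ is the observation. Given $x_t=x$, the observation is sub-Gaussian with variance proxy $1+\sigma^2$, and its mean given $Z_{j-1}$ is $m_{j-1}(x)$. The Donsker–Varadhan inequality gives
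$$\operatorname{Var}m_{j-1}(x)\le2(1+\sigma^2)\,I(Z_{j-1};y_t\mid x_t=x).$$
Level $j$ is drawn with probability at least $1/(J+1)$. By Cauchy–Schwarz,
$$\iota_j^2\lesssim2^{jd}\sum_AP_A\sigma_A^2\lesssim2^{jd}I_{t,j}.$$
The chain rule gives $\sum_t\mathbb EI_{t,j}\le\operatorname{Ent}(Z_{j-1})\le\sum_{i\ge j-1}\operatorname{Ent}(D_i)$. Summing (4) over $t$ and applying Cauchy–Schwarz completes the proof. ∎

### 3.3 Descriptions in any dimension

We will use that a random word of expected length $\ell$, over an alphabet of size $\mathrm{poly}(T)$, has entropy $O((\ell+1)\log T)$.

**Lemma 8.** *Let $\Phi$ be a set of $\mathrm{poly}(T)$ RKHS elements of norm at most $\lambda$, where $\lambda\ge\varepsilon$. For every law in $\mathsf U$, there is a variable of entropy $\lesssim\lambda^2/\varepsilon^2$ that determines RKHS elements $\hat f_t$ with $|\langle\phi,f_t-\hat f_t\rangle|\le\varepsilon$ for all $t$ and $\phi\in\Phi$.*

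*Proof.* Put $f_0=0$ and $L=\lfloor\log_2T\rfloor+1$. For a dyadic integer interval $I=(u,v]\subset(0,T]$, let $\xi_I=f_v-f_u$. Each $f_t$ is a sum of at most $L$ such terms.

The functions $k(\cdot,x)$ span a dense subspace, so $\mathbb E\langle\xi_t,\xi_{t'}\rangle=0$ for distinct $t,t'\ge1$. Among the intervals of a given length, the first contributes at most $1$ to $\sum_I\mathbb E\|\xi_I\|^2$. The others contribute at most $\mathbb E\|f_T-f_1\|^2\le4$. The total over all lengths is at most $5L$.

We approximate each $\xi_I$ by the perceptron rule, starting from $0$. While the residual $r$ has $|\langle\phi,r\rangle|>\varepsilon/L$ for some $\phi\in\Phi$, add $\pm\varepsilon\phi/(L\lambda^2)$ to the approximation, with the sign of $\langle\phi,r\rangle$. Each step decreases $\|r\|^2$ by at least $\varepsilon^2/(L\lambda)^2$. The list of all steps $(I,\phi,\pm)$ thus has expected length at most $5L^3\lambda^2/\varepsilon^2$. Summing the approximations gives $\hat f_t$. ∎

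**Lemma 9.** *There is a comparator of entropy $\lesssim\varepsilon^{-2}$ in the class $\mathsf U$, and one of entropy $\lesssim\varepsilon^{-1}$ in the classes $\mathsf F$ and $\mathsf B$.*

*Proof.* For $\mathsf U$, apply Lemma 8 to $\Phi=\{k(\cdot,x):x\in G\}$ and let $a_t$ maximize $\hat f_t$ on $G$. Then $\Delta_t(a_t)\le2\varepsilon$.

For $\mathsf F$, cut time into windows of length $\lceil\varepsilon T\rceil$. Let $a_t$ maximize $f_u$ on $G$, where $u$ is the first round of the window of $t$. The martingale property gives
$$\mathbb E\Delta_t(a_t)=\mathbb E\max_Gf_t-\mathbb E\max_Gf_u.$$
The sequence $\mathbb E\max_Gf_t$ is nondecreasing and lies in $[-1,1]$, so these terms sum to at most $2\lceil\varepsilon T\rceil$. The comparator consists of $O(1/\varepsilon)$ points of $G$. ∎

**Lemma 10.** *Consider a law in $\mathsf U$. For a Matérn kernel, there is a level-$j$ description of entropy $\lesssim4^{-j\nu}\varepsilon^{-2}$, which is constant when $C2^{-j\nu}\le\varepsilon$. For the SE kernel, there is a constant description at every level.*

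*Proof.* In the Matérn case, extend $g$ linearly to $H^s(\mathbb R^d)$ and split its Fourier transform at frequency $2^j$. By Cauchy–Schwarz, the high part is bounded by $C2^{-j\nu}\|g\|$. The derivatives of order $r=\lfloor\nu\rfloor+1$ of the low part are bounded by $C2^{j(r-\nu)}\|g\|$.

On each cube of side $2^{-j}$, let $\Pi g$ be the Taylor polynomial of degree $r-1$ of the low part at the center. The functionals $g\mapsto(g-\Pi g)(x)$, $x\in G$, are linear with norm at most $\lambda=C2^{-j\nu}$. If $\lambda\le\varepsilon$, take $\hat f_t=0$. Otherwise apply Lemma 8 to these functionals.

For the SE kernel, the directional derivatives of order $r$ of $f_t$ are bounded by $C^r\sqrt{r!}$. A Taylor polynomial of degree $O(\log T)$ is therefore within $1/T$ of $f_t$ on $\mathcal D$, and we take $\hat f_t=0$.

In both cases, on each cell, $f_t-\hat f_t$ is within $\varepsilon$ of a fixed polynomial space of dimension at most $q-1$. Restrict this space to $A$, and choose interpolation nodes in $A$ that maximize the absolute determinant of a basis. By Cramer's rule, the interpolation coefficients lie in $[-1,1]$. So (1) holds with right-hand side $q\varepsilon$. ∎

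### 3.4 Sharper descriptions in dimension one

Lemma 10 describes the objective to accuracy $\varepsilon$ everywhere, although (1) tolerates larger errors at suboptimal points. For martingales, this slack reduces the entropy.

**Lemma 11.** *Let $d=1$, $1/2<\nu<\infty$ and $\bar s=\min\{s,2\}$. For every law in $\mathsf F$ or $\mathsf B$, there is a level-$j$ description of entropy $\lesssim1+2^{-j(\bar s-1)}/\varepsilon$.*

*Proof.* We treat $\mathsf F$, and extend the martingale by the deterministic value $f_0=\mathbb Ef_1$. For a cell $Q$, let $\operatorname{env}_Qg$ be the least concave majorant of $g|_Q$ on the convex hull of $Q$. Equivalently, $\operatorname{env}_Qg(x)$ is the maximum of $\int g\,d\mu$ over probability measures $\mu$ on $Q$ with mean $x$.

Let $Q_i(x)$ be the level-$i$ cell of $x\in G$, and define
$$\delta_{i,t}(x)=\operatorname{env}_{Q_i(x)}f_t(x)-\operatorname{env}_{Q_{i+1}(x)}f_t(x)\ge0.$$
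On a level-$j$ cell $Q$, we then have
$$f_t=\operatorname{env}_Qf_t-\sum_{i=j}^{J-1}\delta_{i,t},\qquad\sum_{i=j}^{J-1}\delta_{i,t}\le\Delta_t.\tag{5}$$
We will encode each $\delta_{i,t}$ with relative accuracy $\eta\in(0,1)$, where $1/\eta\lesssim1$ is fixed in Step 5.

*Step 1: distance to affine functions.* Let $\operatorname{aff}_Q(g)$ be the sup-distance from $g$ to the affine functions on the dyadic interval of $Q$. It is at most the $L^1$ distance on that interval between $g'$ and its mean. Summing over the cells of level $i$ and using Plancherel's theorem gives
$$\sum_Q\operatorname{aff}_Q(g)\le2^i\int_{|u|\le2^{-i}}\|g'(\cdot+u)-g'\|_{L^2(\mathbb R)}\,du\le C2^{-i(\bar s-1)}\|g\|.\tag{6}$$

*Step 2: the stored data.* Fix a cell $Q$ with left half $Q'$ and right half $Q''$, and put $\bar x=\max Q'$. We treat points of $Q'$, the other half being symmetric. For $v\ge0$, let
$$g_t^v=f_t-v1_{Q''},\qquad\Psi_t^v=\operatorname{env}_Qg_t^v.$$
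For a pair $(x',x'')\in Q'\times Q''$, let $L_t$ be the affine function that agrees with $g_t^v$ at $x'$ and $x''$. The pair is a *bridge* at time $t$ if $L_t\ge g_t^v$ on $Q$. The edge of the upper convex hull that joins the two halves is always a bridge.

We store a bridge at time $0$. We replace the stored pair by a current bridge whenever
$$\max_{[x',\bar x]}(\Psi_t^v-L_t)>\varepsilon.$$
This is done for each $v_l=\varepsilon(1+\eta)^l-\varepsilon$, $0\le l\le M$, where $M=O(J/\eta)$ is the first index with $v_M\ge2^{J+2}$. The description $D_j$ lists all replacements, with their times and new pairs, for both halves of all cells of levels $j,\dots,J-1$.

*Step 3: counting replacements.* Fix $Q$ and $v$. Let $Y$ consist of $\bar x$ and those points $\bar x-2^{-r}$, $1\le r\le J+1$, that lie in the convex hull of $Q'$.

To a stored pair we attach a test point $y\in Y$. We take $y=\bar x$ if $x'=\bar x$. Otherwise we choose $y$ with $(\bar x-y)/(\bar x-x')\in[1/4,1/2]$. The function $\Psi_t^v-L_t$ is concave and nonnegative on $[x',\bar x]$. When the pair is replaced, its value at $y$ therefore exceeds $\varepsilon/4$.

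For each $y\in Y$, the process $\Psi_t^v(y)$ is a submartingale, since it is a convex function of $f_t$. When a pair is stored, $\Psi_t^v(y)=L_t(y)$ at its test point, and $L_t(y)$ is a martingale afterwards. Consider the epoch that ends when this pair is replaced, or at time $T$. By optional stopping, the expected increase of $\sum_{y\in Y}\Psi_t^v(y)$ over the epoch is at least $\varepsilon/4$ times the probability that it ends in a replacement. Summing over epochs gives
$$\frac\varepsilon4\,\mathbb E[\#\text{replacements}]\le\sum_{y\in Y}\mathbb E\big[\Psi_T^v(y)-\Psi_0^v(y)\big].$$
With $u=f_T-f_0$, we have
$$\Psi_T^v(y)-\Psi_0^v(y)\le\operatorname{env}_Qu(y)\le u(y)+2\operatorname{aff}_Q(u),$$
and $\mathbb Eu(y)=0$. Sum over cells, halves and values of $v$. By (6) and $\bar s>1$, the expected length of $D_j$ is $\lesssim2^{-j(\bar s-1)}/\varepsilon$. This proves the entropy bound.

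*Step 4: decoding.* Fix $t$ and $x\in Q'$, where $Q$ has level $i$, and drop the index $t$. From the pair stored for $v$, compute $\lambda^v=(x-x')_+/(x''-x')$. We claim that some probability measure $\mu$ on $Q$ with mean $x$ satisfies
$$\mu(Q'')=\lambda^v,\qquad\int g^v\,d\mu\ge\Psi^v(x)-\varepsilon.$$
If $x\ge x'$, take the measure supported on $\{x',x''\}$.

If $x<x'$, consider the function $\Psi^v-\operatorname{env}_{Q'}f$. It vanishes up to the left end of a current bridge, and is convex and nonnegative from there on. It is therefore nondecreasing. Its value at $x'$ is at most $\Psi^v(x')-f(x')\le\varepsilon$, so an optimal measure on $Q'$ works. This proves the claim.

Using $\mu$ as a competitor gives $\Psi^{v'}(x)\ge\Psi^v(x)-\varepsilon-(v'-v)\lambda^v$ for every $v'\ge0$. Let $d_l=\Psi^{v_l}(x)-\Psi^{v_{l+1}}(x)\ge0$. Then
$$(v_{l+1}-v_l)\lambda^{v_{l+1}}-\varepsilon\le d_l\le(v_{l+1}-v_l)\lambda^{v_l}+\varepsilon.\tag{7}$$
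The function $\operatorname{env}_{Q'}f$ has a supporting line at $x$ with absolute slope at most $2^{J+1}$. This line also majorizes $g^{v_M}$ on $Q''$. Hence $\Psi^{v_M}(x)=\operatorname{env}_{Q'}f(x)$, and $\delta_i(x)=\sum_{l<M}d_l$.

Define $\hat\delta_i(x)=\sum_{l<M}(v_{l+1}-v_l)\lambda^{v_l}$. Consecutive steps $v_{l+1}-v_l$ have ratio $1+\eta$, and the first is at most $\varepsilon$. So (7) yields
$$|\hat\delta_i(x)-\delta_i(x)|\le\eta\,\delta_i(x)+2M\varepsilon.$$
Set $\hat f=-\sum_{i\ge j}\hat\delta_i$. By (5), on a level-$j$ cell $Q$,
$$g=f-\hat f=\max_Gf-\varphi+e,\qquad|e|\le\eta\Delta+2JM\varepsilon,$$
where $\varphi=\max_Gf-\operatorname{env}_Qf$ is convex, nonnegative, and at most $\Delta$ on $Q$.

*Step 5: the nodes.* Let $A\subset Q$ have extreme points $z_-$ and $z_+$, and let $r(x)$ be the distance from $x$ to $\{z_-,z_+\}$. Between these points, convexity and nonnegativity give
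$$|\varphi'(x)|\le\frac{\varphi(z_-)+\varphi(z_+)}{r(x)}.$$
Cut each half of $[z_-,z_+]$ into pieces on which $\log r$ varies by at most $\theta/4$. Take as nodes $z_\pm$ and one point of $A$ from each piece that meets $A$. Interior points of $A$ have $r\ge2^{-J}$, so there are at most $q_1=O(J/\theta)$ nodes. Every $x\in A$ has a node $z(x)$ with
$$|g(x)-g(z(x))|\le\frac\theta4\big(\Delta(z_-)+\Delta(z_+)\big)+\eta\Delta(x)+\eta\sum_{z\in A^\circ}\Delta(z)+4JM\varepsilon.$$
Choosing $\eta=\theta/(2q_1)$ gives (1). ∎

### 3.5 Proof of Theorem 5

Take $\varepsilon=T^{-1/p}$. By Proposition 7, it suffices to show that $2^{jd}\operatorname{Ent}(D_j)\lesssim\varepsilon^{2-p}$ for all $j\ge j_0-1$. We use the comparators of Lemma 9.

*Class $\mathsf U$.* Take $j_0=0$ and use Lemma 10. The comparator contributes $\varepsilon^{-2}$. Level $j$ contributes $2^{j(d-2\nu)}\varepsilon^{-2}$ while $2^{j\nu}\le C/\varepsilon$, and nothing afterwards. The maximum is $\lesssim\varepsilon^{-2}+\varepsilon^{-d/\nu}$. This proves case 1. It also proves case 2 for $\nu\le d/2$, where $p_M=p_U$.

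*Martingales, SE kernel.* Take $j_0=0$. Only the comparator contributes, and it gives $\varepsilon^{-1}$.

*Martingales, $d/2<\nu<\infty$.* Choose $j_0$ with $4^{-j_0\nu}\asymp\varepsilon$. The comparator and each level of Lemma 10 contribute $\lesssim2^{j_0d}/\varepsilon\asymp\varepsilon^{-1-d/(2\nu)}$. This proves case 3.

*Martingales, $d=1$ and $1/2<\nu<\infty$.* Here $p_M=2+2/\bar s$. Take $j_0=0$. When $2^{j\bar s}\le1/\varepsilon$, Lemma 11 gives the contribution $2^j+2^{j(2-\bar s)}/\varepsilon$. At the other levels, Lemma 10 gives $2^{j(2-2\bar s)}/\varepsilon^2$. Both are $\lesssim\varepsilon^{-2/\bar s}$, and so is the contribution $1/\varepsilon$ of the comparator. ∎

## 4 Lower bounds on regret and on the number of queries

**Theorem 12 (Regret lower bounds).** *For $T$ large enough and $n=T+N\le T^2$,*
$$\min\{\mathcal R_{\mathsf F}(T,N),\,\mathcal R_{\mathsf B}(T,N)\}\ge c\,Tn^{-1/p_M},\qquad\mathcal R_{\mathsf U}(T,N)\ge c\,Tn^{-1/p_U}.$$
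*The hard instances satisfy $\|f_t\|\le b$.*

### 4.1 A staged testing bound

Given $S\le T$ random functions, we present them one after another for $L=\lfloor T/S\rfloor$ rounds each, and keep the last one for the leftover rounds. Holding functions constant in this way preserves each class of Assumption 2.

**Definition 13.** Let $K\ge2$ and $c_0\in(0,1]$. A stage with objective $F$ is *$(K,\varepsilon,c_0)$-hard* if there is a $\sigma$-field $\mathcal G$ of the environment that determines all previously presented functions and has the following property. On a $\mathcal G$-event of probability at least $c_0$, there are $\mathcal G$-measurable functions $g,u_1,\dots,u_K$ such that:

1. $\mathbb P(F=g+u_a\mid\mathcal G)\ge c_0/K$ for each $a$;
2. $\sum_au_a(x)^2\le\varepsilon^2/c_0$ for each $x$;
3. the sets $O_a=\{g+u_a>\max(g+u_a)-c_0\varepsilon\}$ are pairwise disjoint.

**Lemma 14.** *There is $c_1=c_1(c_0,\sigma)>0$ with the following property. If at least $c_0S$ stages are $(K,\varepsilon,c_0)$-hard and $n\le c_1SK/\varepsilon^2$, then every algorithm has $\mathbb E\sum_t\min\{r_t,\varepsilon\}\ge c_1\varepsilon T$.*

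*Proof.* Let $n_0=c_0\sigma^2K/(4\varepsilon^2)$, and let $n_i$ be the number of evaluations in stage $i$. Fix a hard stage. Condition on $\mathcal G$, on the learner's randomness and on all earlier noise. The last two are independent of the environment, so property 1 remains valid.

Let $P_a$ be the law of the stage's observations, stopped after $\lfloor n_0\rfloor$ of them, when the objective is $g+u_a$. Let $P_0$ be the same law for the objective $g$. Let $V_a$ be the fraction of the stage's actions that lie in $O_a$ if $n_i\le n_0$, and $0$ otherwise. This is a function of the stopped observations, and $\sum_aV_a\le1$. By property 2,
$$\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{n_0\varepsilon^2}{2c_0\sigma^2K}=\frac18.$$
Pinsker's inequality gives $\frac1K\sum_a\mathbb E_aV_a\le\frac1K+\frac14\le\frac34$. When the objective is $g+u_a$,
$$1-V_a\le\frac1{c_0\varepsilon L}\sum_{t\in\text{stage }i}\min\{r_t,\varepsilon\}+\frac{n_i}{n_0}.$$
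The right-hand side therefore has unconditional expectation at least $c_0^2/4$. Summing over the hard stages,
$$\frac{c_0^3S}4\le\frac{\mathbb E\sum_t\min\{r_t,\varepsilon\}}{c_0\varepsilon L}+\frac n{n_0}.$$
If $n\le c_0^3Sn_0/8$, the result follows from $SL\ge T/2$. ∎

### 4.2 Removing peaks without bias

Let $\nu<\infty$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. Divide $\mathcal D$ into $K=w^{-d}$ cubes of side $w$. For a cube center $z$, let
$$\psi_{z,\ell}(x)=\psi\Big(\frac{x-z}{2^\ell w}\Big).$$
Then $\psi_{z,\ell}\le\psi_{z,\ell+1}$. By Sobolev scaling, $\|\psi_{z,\ell}\|\le C(2^\ell w)^{-\nu}$ whenever $2^\ell w\le2$.

To force a new search in every stage, the previous peak must be removed. A martingale can only replace it by a random function with the same mean. We use the identity
$$\psi_{z,0}=\sum_{\ell<m}(\psi_{z,\ell}-\psi_{z,\ell+1})+\psi_{z,m},\tag{8}$$
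in which every term but the last is non-positive.

Suppose that term $\ell$ is chosen with probability of order $\beta^{-\ell}$ and rescaled accordingly. Relative to the peak, its expected volume is bounded if $\beta>2^d$, and its expected squared norm is bounded if $\beta<4^\nu$. Both conditions can hold exactly when $\nu>d/2$.

**Proposition 15.** *For $d/2<\nu<\infty$, the bound of Theorem 12 holds for $\mathsf F$ and $\mathsf B$ with exponent $p=2+2d/s=2+4d/(2\nu+d)$.*

*Proof.* Let $1/w=\lceil n^{1/(2s+2d)}\rceil$ and $\varepsilon=\kappa w^s$, where the small constant $\kappa$ is chosen last. Fix $\beta\in(2^d,4^\nu)$, and set
$$\Lambda=\frac{5^d}{1-2^d/\beta},\qquad S=\Big\lfloor\frac K{100\Lambda}\Big\rfloor.$$
For large $T$ we have $S\le Cn^{1/4}\le T$. Let $m$ be the least integer with $\beta^m\ge K$. Since $\beta>2^d$, we have $2^mw\le2$. Put $\pi_\ell=\beta^{-\ell}(1-1/\beta)$ for $0\le\ell<m$, and $\pi_m=\beta^{-m}$.

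*The process.* Let $\omega=(z,\chi,\ell)$ consist of a uniform center, a uniform sign and a level with law $\pi$, all independent. Define $P=\chi\varepsilon\psi_{z,0}$ and
$$W=\begin{cases}P&\text{if }\chi=-1,\\\varepsilon(\psi_{z,\ell}-\psi_{z,\ell+1})/\pi_\ell&\text{if }\chi=1,\ \ell<m,\\\varepsilon\psi_{z,m}/\pi_m&\text{if }\chi=1,\ \ell=m.\end{cases}$$
Then $\mathbb EP=0$, and $\mathbb E[W\mid z,\chi]=P$ by (8). Moreover, $W\le0$ unless $\ell=m$. Take independent copies $\omega_1,\dots,\omega_S$ and set
$$F_i=W_1+\dots+W_{i-1}+P_i.$$
We have $F_{i+1}-F_i=(W_i-P_i)+P_{i+1}$. So $(F_i)$ is a martingale for the filtration $\sigma(\omega_1,\dots,\omega_{i-1},z_i,\chi_i)$.

*The norm constraint.* In all three cases, $\|W\|^2\le C\varepsilon^2w^{-2\nu}(1+\beta^{2\ell}4^{-\nu\ell})$. We use $\beta<4^\nu$, $\beta^m\le\beta K$ and $\varepsilon^2w^{-2\nu}K=\kappa^2$ to obtain
$$\mathbb E\|W\|^2\le C\kappa^2/K,\qquad\|W\|\le C\kappa.$$
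Hence $\mathbb E\|F_S\|^2\le C\kappa^2$, and $F_1$ and all increments have norm at most $C\kappa$.

Stop the martingale when its norm first exceeds $b/2$. For small $\kappa$, the stopped process has norm at most $b$. By Doob's inequality, it differs from $(F_i)$ with probability at most $C\kappa^2$. Stopping thus changes $\mathbb E\sum_t\min\{r_t,\varepsilon\}$ by at most $C\kappa^2\varepsilon T$, in either order of presentation. We now analyze the unstopped process.

*Blocked centers.* Say that $\omega_a$ *blocks* a center $z$ if $\|z_a-z\|_\infty\le2^{\ell_a+1}w$. If it does not, $W_a$ vanishes on the support of $\psi_{z,1}$. For a fixed $z$,
$$\mathbb P(\omega_a\text{ blocks }z)\le\frac1K\sum_\ell\beta^{-\ell}(2^{\ell+2}+1)^d\le\frac\Lambda K.$$
So $z$ is blocked by one of the $S$ triples with probability at most $0.01$. Some level equals $m$ with probability at most $S/K\le0.01$.

*Forward order.* For stage $i$, let $\mathcal G=\sigma(\omega_1,\dots,\omega_{i-1})$ and $g=\sum_{a<i}W_a$. By Markov's inequality, with probability at least $0.97$ we have $g\le0$ and at least half of the centers are not blocked by these triples.

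Take as alternatives the functions $u=\varepsilon\psi_{z,0}$ for $\lceil K/2\rceil$ unblocked centers. Each occurs with conditional probability $1/(2K)$, and their supports are disjoint. The function $g+u$ has maximum $\varepsilon$ and is non-positive outside the open cube of $z$. So every stage is $(\lceil K/2\rceil,\varepsilon,1/20)$-hard.

*Backward order.* Present $F_S,\dots,F_1$, and consider the stage showing $F_i$ for some $i\ge S/2$. Let $\mathcal G$ be generated by the unordered multiset $\{\omega_1,\dots,\omega_i\}$ and by $\omega_{i+1},\dots,\omega_S$. It determines $F_{i+1},\dots,F_S$. Given $\mathcal G$, the triple $\omega_i$ is uniform in the multiset. With $g=\sum_{a\le i}W_a$, we have $F_i=g+P_i-W_i$.

Call a member of the multiset *good* if it has sign $+1$, has level $0$, and has a center that no other member blocks. The expected fraction of good members is at least $\frac12\cdot\frac12\cdot0.99>0.24$. Hence, with probability at least $0.13$, this fraction is at least $0.1$ and no level equals $m$.

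On that event, take $u_a=P_a-W_a$ for $\lceil S/20\rceil$ good members. Each occurs with probability $1/i\ge1/S$. They have disjoint supports, and $|u_a|\le3\varepsilon$. The function $g+u_a$ has maximum $\varepsilon$ and is non-positive outside the open cube of $z_a$. So at least half of the stages are $(\lceil S/20\rceil,\varepsilon,1/20)$-hard.

*Conclusion.* In both orders, Lemma 14 applies when $n\le cK^2/\varepsilon^2=c\,w^{-2d-2s}/\kappa^2$, with $c$ and $c_1$ independent of $\kappa$. This holds for small $\kappa$. The stopped process then forces expected regret at least $(c_1-C\kappa^2)\varepsilon T\asymp Tn^{-s/(2s+2d)}$. ∎

### 4.3 Proof of Theorem 12

The middle term of $p_M$ matters only when $d/2<\nu<\infty$, and Proposition 15 covers it. Three exponents remain.

*Exponent $2+d/\nu$, for $\nu<\infty$.* This is the static bound of Scarlett et al. (2017). Take $S=1$ and $F_1=\varepsilon\psi_{z,0}$ with $z$ uniform, where $1/w=\lceil n^{1/(2\nu+d)}\rceil$ and $\varepsilon=\kappa w^\nu$. For small $\kappa$, the norm is at most $b$ and Lemma 14 applies.

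For the other two exponents, let $\phi=b\,k(\cdot,0)$ and $F_i=\zeta_i\phi$ with $|\zeta_i|\le1$. Since $\phi$ is not constant, $g=0$ and $u_\pm=\pm\varepsilon\phi$ satisfy properties 2 and 3 of Definition 13 for a fixed $c_0$.

*Exponent $3$.* Let $\varepsilon=\kappa n^{-1/3}$ and $S=\lfloor1/(2\varepsilon)\rfloor$, which is at most $T$ for large $T$. Start with $\zeta_1$ uniform in $\{\pm\varepsilon\}$. From such a state, jump to $\operatorname{sign}(\zeta_i)$ with probability $\varepsilon$ and stay there forever. Otherwise draw a fresh uniform element of $\{\pm\varepsilon\}$.

This is a martingale, and it makes no jump with probability at least $1/2$. Given a past without a jump, each of $\pm\varepsilon$ has probability at least $(1-\varepsilon)/2$. Given $\zeta_{i+1},\dots,\zeta_S$ with $|\zeta_{i+1}|=\varepsilon$, the value $\zeta_i$ is uniform in $\{\pm\varepsilon\}$. So, in either order, all stages but at most one are hard with $K=2$. Since $S/\varepsilon^2\asymp n/\kappa^3$, Lemma 14 applies for small $\kappa$.

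*Exponent $4$, for $\mathsf U$.* Let $S=\lfloor\sqrt n\rfloor\le T$ and $\varepsilon=\kappa/\sqrt S$, with $\kappa\le1/2$. Toss a fair coin.

- On heads, let the $\zeta_i$ be independent and uniform in $\{\pm\varepsilon\}$.
- On tails, draw a uniform index $I\in\{1,\dots,S-2\}$ and a uniform sign $\chi$. Start at $0$, let increments number $I$ and $I+1$ equal $\chi\varepsilon\sqrt{S-2}$, and let the others vanish.

In both cases, the increments are centered and non-adjacent ones are uncorrelated. Adjacent increments have covariance $-\varepsilon^2$ on heads and $+\varepsilon^2$ on tails, so the mixture belongs to $\mathsf U$. Including the coin in $\mathcal G$ shows that every stage is hard with $K=2$. Since $S/\varepsilon^2\asymp n/\kappa^2$, Lemma 14 applies for small $\kappa$. ∎

**Discussion.** For the SE kernel and $N=O(T)$, the regret exponent is determined by how the independence assumption is relaxed. It is $1/2$ under independence (Remark 4), $2/3$ for martingales and $3/4$ for uncorrelated increments. It is $1$ if the increments are merely centered, by Lemma 14 with independent signs and $S=T$.

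This locates the limit of the guarantee $\tilde O(T^{(1+3\tilde\alpha)/2})$ of MBS under martingale drift. For $\tilde\alpha<1/9$, no algorithm with $\tilde O(T)$ queries can achieve it, whatever $\alpha$ is. For $\tilde\alpha>1/9$, a better rate is available without any query. Their linear lower bounds for large $\alpha$ are derived from a model with independent, age-dependent noise, and Theorem 5 shows that they do not extend to the classes considered here.

## 5 Conclusion

A bounded objective with unbiased drift can be tracked with sublinear regret from bandit feedback alone. The drift leaves the static exponent unchanged when $\nu\le d/2$ and raises it for smoother kernels. Recovering the static rate then takes polynomially many additional queries per round.

For martingale drift with $d\ge2$ and $d/2<\nu<\infty$, our exponents do not match. The gap is largest at $\nu=3d/2$, where it equals $1/30$. We expect the lower bound to be the true rate, as it is for $d=1$. Finding an efficient algorithm with the guarantees of Theorem 5 is also open.
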